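# A contrast-free Weyl law and sharp bounds for non-overlapping multigrid preconditioners of Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preconditioners for two-point flux discretizations of Darcy flow that combine block Jacobi smoothing with a non-overlapping coarse space. For every permeability field on $n$ cells and every $5<m<n$, we show that some partition into blocks of at most $m$ cells leaves only $O(n/m+\theta n)$ eigenvalues of the block Jacobi preconditioned operator below $\theta$, with absolute constants. For $10<L<m$, at most $Ln/m$ piecewise constant coarse functions then give a two-grid condition number of at most $34m/(L-10)$. On large three-dimensional grids with $11\le L\le cm^{2/3}$, the order $m/L$ is the best worst-case bound over all partitions and all coarse spaces. In two dimensions, with $C\le L\le c\sqrt m$, the order is $m/L^2$ up to logarithmic factors. Recursion yields a polynomial multigrid cycle with linear cost and condition number at most two for every field. Its coarse operators are Galerkin on planar meshes and are sparsified otherwise. These are existence results on general meshes. On Cartesian grids we also give a fast construction of such a cycle.

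## 1. Introduction

Pressure solves dominate the cost of many subsurface flow simulations. Geological models can have billions of cells, and their permeability varies over many orders of magnitude along channels, fractures and inclusions. A preconditioner for such models should converge at a rate independent of the medium, and its coarse problems should be much smaller than the fine one.

Spectral coarse spaces meet the first requirement by keeping every local eigenvector below a threshold [2, 3, 4, 5]. Ye, Fu, Chung and Huang [1] developed a version with non-overlapping blocks, block Jacobi smoothers and nested spaces, and ran it on $1024^3$ cells. Their experiments suggest that a few eigenvectors per block suffice. Their estimate, however, contains the condition number of the smoother alone and the first discarded local eigenvalues, whose asymptotic rates they leave open. They also identify a true multigrid extension and load balancing as the next steps.

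All three issues depend on how large the coarse space must be when nothing is assumed about the permeability. Recent answers impose structure on the medium. Chung, Jiang and Wang [6] obtain a Weyl law for a fixed inclusion geometry. Zhong, Fu and Zhong [7] use one indicator function per conductive component, assuming bounded contrast within each component and within the background. Graph partitioners are used in [8, 9], without a worst-case bound on the coarse dimension.

The goal of this paper is to answer the question for arbitrary fields. We allow blocks of at most $m$ cells and a coarse space of dimension at most $Ln/m$, so $L$ counts coarse functions per $m$ cells. The following table gives the best possible worst-case two-grid condition number on large Cartesian grids.

| Blocks | $d=2$, $C\le L\le cm^{1/2}$ | $d=3$, $11\le L\le cm^{2/3}$ |
|---|---|---|
| fixed in advance | unbounded | unbounded |
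| adapted to the permeability | order $m/L^2$, within a factor $\log m\log\log m$ | order $m/L$ |

The upper bound $m/L$ holds on every mesh and has no logarithmic factor. It is attained by piecewise constants, so in this three-dimensional range eigenvectors cannot improve the worst-case order. Local spectral problems posed on the blocks attain both rates within the factor $\log m\log\log m$. Since the condition number grows only linearly with the coarsening factor, Chebyshev acceleration gives a multigrid cycle of linear cost.

For aggregation multigrid, Napov and Notay [10] guarantee the convergence rate but not the coarsening factor. Koutis and Miller [11] obtain a constant coarsening factor with a constant condition number on planar and bounded-degree graphs. A linear cycle needs more, namely a condition number below the square of the coarsening factor. Solvers of other types achieve linear work on planar graphs [12], linear application cost on all graphs [13], and total work within powers of $\log\log n$ of linear [14]. Li and Schild [15] preserve a given subspace by contracting, deleting and reweighting edges, with a logarithmic loss in size. We are not aware of an earlier proof of the rates above, or of a Galerkin aggregation cycle that is optimal for every planar field.

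The paper is organized as follows. Section 2 fixes the discretization and the two-grid method. Section 3 constructs the preconditioner, and Section 4 analyzes it. Section 5 presents the media that give the lower bounds. Section 6 treats local spectral problems and the set-up cost on Cartesian grids. Section 7 concludes.

## 2. Preliminaries

### 2.1. The model problem and the discretization

Consider $-\operatorname{div}(\mathbb K\nabla p)=f$ in dimension $d\in\{2,3\}$, with a no-flow boundary condition and a positive orthotropic permeability $\mathbb K$. Lowest-order Raviart–Thomas elements with velocity elimination lead to the two-point flux system $Ap=f$ (see [1]), where

$$
v^TAv=\sum_{e=xy}w_e(v_x-v_y)^2. \tag{1}
$$

The $n$ cells are the vertices of a graph, and the interior interfaces are its edges. By a *Cartesian grid* we mean $n=N^d$ equal cubic cells. There $w_e$ is, up to a common factor, the harmonic mean of the two permeabilities normal to the interface.

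Sections 3 and 4 use only that the graph is connected and that $w_e>0$. The letters $c,C$ denote positive absolute constants. Costs count exact arithmetic operations and comparisons.

The kernel of $A$ consists of the constants. Condition numbers are therefore taken on $V=\mathbb R^n/\operatorname{span}\{\mathbf 1\}$, which is Euclidean under $\langle u,v\rangle=u^TAv$.

### 2.2. The two-grid method

Partition the cells into at least two blocks, which need not be connected. An edge is *cut* if it joins different blocks. Let $A^{\rm N}$ be the matrix obtained from (1) by omitting the cut edges. Let $D$ be diagonal, with $D_{xx}$ the total weight of the cut edges at $x$. Our smoother is the $\ell_1$ block Jacobi matrix [16],

$$
M=A^{\rm N}+2D,\qquad
v^TMv=\sum_{e\ \rm uncut}w_e(v_x-v_y)^2+2\sum_{e\ \rm cut}w_e(v_x^2+v_y^2). \tag{2}
$$

It is block diagonal and positive definite, and $A\preceq M$. The ordinary block Jacobi matrix $A^{\rm N}+D$ lies between $M/2$ and $M$. Merging blocks decreases $M$, so small blocks can be grouped to balance the load.

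A coarse space $W=\operatorname{range}P$ always contains the constants. With $A_c=P^TAP$ and $\widetilde M=M(2M-A)^{-1}M$, the symmetric two-grid preconditioner is

$$
B=\widetilde M^{-1}+(I-M^{-1}A)PA_c^\dagger P^T(I-AM^{-1}). \tag{3}
$$

Define

$$
\mathcal K(M,W)=\max_{Av\ne0}\ \min_{v_c\in W}\frac{\|v-v_c\|_M^2}{\|v\|_A^2}.
$$

The two-grid identity [17] states that $\lambda_{\min}(BA)=1/\mathcal K(\widetilde M,W)$ when $W\ne\mathbb R^n$. Moreover $\lambda_{\max}(BA)\le1$, with equality when $\dim W\ge2$. Since $M/2\preceq\widetilde M\preceq M$,

$$
\operatorname{spec}(BA)\subset\Big[\frac1{\max\{\mathcal K(M,W),1\}},\,1\Big],
\qquad
\operatorname{cond}(BA)\ge\tfrac12\mathcal K(M,W)\ \text{ if }\dim W\ge2. \tag{4}
$$

## 3. Permeability-adapted multigrid preconditioner

We first construct the blocks. Fix $5<m<n$ and put $k=m/5$. We seek a positive weight $\mu$ on the cells such that

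$$
\mu_xG_{xx}=\frac1k\quad\text{for all }x,\qquad G=(A+S)^{-1},\quad S=\operatorname{diag}(\mu). \tag{5}
$$

This is a scaling of Forster's type [18]. With $\mu_x=e^{u_x}$, it is the stationarity condition for

$$
\Phi(u)=\log\det\big(A+\operatorname{diag}(e^{u})\big)-\frac1k\sum_xu_x .
$$

The determinant equals $\sum_{Z\ne\emptyset}a_Z\exp(\sum_{x\in Z}u_x)$, where $a_Z>0$ is the principal minor of $A$ complementary to $Z$. Take $Z=\{x:u_x>0\}$, or a single maximizer of $u$ if that set is empty. This gives

$$
\Phi(u)\ge\min\{1-\tfrac1k,\ \tfrac1k-\tfrac1n\}\,\|u\|_1+\log\min_Za_Z .
$$

Hence $\Phi$ has a minimizer, and (5) has a solution.

Consider a random walk whose starting cell has distribution proportional to $\mu$. From $x$ it moves to $y$ with probability $w_{xy}/(A+S)_{xx}$, and it dies with the remaining probability. Run independent copies in sequence, and label each cell by the first walk that visits it. This *labelling* applies Broder's min-hash rule [19] to a finite analogue of Sznitman's random interlacements [20].

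Start with one block containing all cells. In each round, draw an independent labelling and use it to split every block that has more than $m$ cells. Stop when no such block remains.

We next construct the coarse space. It consists of the functions that are constant on each of $n_c$ connected *aggregates*. The aggregates form a second partition, which may differ from the blocks and has no size restriction. Put $j=n_c-1$, and regard $\Lambda=M^{-1}A$ as a self-adjoint operator on $V$. For a partition into aggregates, let $\Pi_W$ be the orthogonal projection in $V$ onto its piecewise constants. Set

$$
Q_W(t,z)=\det(tI-\Lambda+z\Pi_W),\qquad q_W(t)=\text{the coefficient of }z^j\text{ in }Q_W. \tag{6}
$$

Starting from single cells, repeatedly merge the two adjacent aggregates for which the smallest root of the resulting $q_W$ is largest. Stop at $n_c$ aggregates.

Finally we define the cycle. With indicator functions as the columns of $P$, the Galerkin matrix again has the form (1), so the construction can be repeated. Let $A_0=A$. On level $l$ let $M_l$ be the smoother and $P_l$ the prolongation, and let $A_{l+1}$ be a matrix of the form (1) with

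$$
\tfrac12A_{l+1}\preceq P_l^TA_lP_l\preceq A_{l+1}. \tag{7}
$$

If the cell graph is planar, we take $A_{l+1}=P_l^TA_lP_l$. Contracting connected sets preserves planarity, so there are at most three edges per vertex. Otherwise we use the theorem of Batson, Spielman and Srivastava [21], by which every weighted graph has a reweighted subgraph satisfying (7) with at most $C_0$ edges per vertex. Here $C_0\ge3$ is an absolute integer. In both cases the ranges of $P_0\cdots P_l$ are nested spaces of piecewise constants on connected, non-overlapping sets of cells.

Let $K_l\ge1$ be an upper bound for $\mathcal K$ on level $l$. Put $a_l=1/(4K_l)$, $\nu_l=\lceil2\sqrt{K_l}\rceil$ and

$$
\pi_l(t)=\frac{1+T_{\nu_l}\big(\frac{1+a_l-2t}{1-a_l}\big)}{1+T_{\nu_l}\big(\frac{1+a_l}{1-a_l}\big)},
$$

where $T_\nu$ is the Chebyshev polynomial. The cycle is the algebraic multilevel iteration of Axelsson and Vassilevski [22].

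> **Algorithm 1.** On the coarsest level, $Y_l=A_l^\dagger$. On the other levels, $B_lr$ is computed as follows.
>
> 1. Presmoothing: $u\leftarrow M_l^{-1}r$.
> 2. Correction: $u\leftarrow u+P_lY_{l+1}P_l^T(r-A_lu)$.
> 3. Postsmoothing: $B_lr\leftarrow u+M_l^{-1}(r-A_lu)$.
>
> Then $Y_l=\psi_l(B_lA_l)B_l$, where $\psi_l(t)=(1-\pi_l(t))/t$. Applying $Y_l$ takes $\nu_l$ applications of $B_l$. The preconditioner is $Y_0$.

## 4. Analysis

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $M^{-1}A$ on $\mathbb R^n$. The analysis is built around

$$
\mathcal N(\theta)=\sum_{i=1}^n\frac{\theta}{\lambda_i+\theta},\qquad\theta>0.
$$

At most $2\mathcal N(\theta)$ eigenvalues lie in $[0,\theta]$. We first bound $\mathcal N(\theta)$, and then show that about $2\mathcal N(\theta)$ aggregates suffice.

### 4.1. The spectrum of the smoother

Put $\rho_{xy}=G_{xy}/\sqrt{G_{xx}G_{yy}}$. The matrix $H=S^{1/2}GS^{1/2}$ satisfies $0\preceq H\preceq I$, and so $H^2\preceq H$. By (5), $H_{xy}=\rho_{xy}/k$. Comparing diagonal entries gives

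$$
\sum_y\rho_{xy}^2\le k\quad\text{for every }x. \tag{8}
$$

We now compute the probability $J_{xy}$ that two distinct cells receive the same label. As a function of the starting cell, the probability of hitting a set $U$ equals one on $U$ and is annihilated by $A+S$ off $U$. It is therefore $G_{\cdot U}G_{UU}^{-1}\mathbf 1$. Since $G\mu=\mathbf 1$, one walk visits $U$ with probability

$$
\frac{\operatorname{cap}(U)}{\sum_x\mu_x},\qquad \operatorname{cap}(U)=\mathbf 1^TG_{UU}^{-1}\mathbf 1 .
$$

Two cells share a label exactly when the first walk that visits either one visits both. Suppose $G_{xx}\ge G_{yy}$, and put $a=G_{xy}/G_{xx}$ and $b=G_{xy}/G_{yy}$. These are hitting probabilities, so $0<a\le b<1$. Inverting a $2\times2$ matrix, we find

$$
J_{xy}=\frac{\operatorname{cap}\{x\}+\operatorname{cap}\{y\}}{\operatorname{cap}\{x,y\}}-1
=\frac{ab(2-a-b)}{a+b-2ab}.
$$

The inequality $J_{xy}\ge a$ is equivalent to $(b-a)(1-b)\ge0$. Using $ab=\rho_{xy}^2$ and $a+b\ge2\rho_{xy}$, we also get $J_{xy}\le\rho_{xy}$. Let $R_{xy}=G_{xx}+G_{yy}-2G_{xy}$. Since $(1-a)G_{xx}\le R_{xy}$,

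$$
J_{xy}\le\rho_{xy},\qquad (1-J_{xy})(G_{xx}+G_{yy})\le2R_{xy}. \tag{9}
$$

The first inequality controls the size of the blocks, and the second controls the cost of cutting.

Let $U_i(x)$ be the set of cells that agree with $x$ in the first $i$ labellings. By (8), at most $4k$ cells $y$ have $\rho_{xy}\ge1/2$. For $i\ge2$, the expected number of other cells in $U_i(x)$ is at most

$$
\sum_{y:\ \rho_{xy}<1/2}\rho_{xy}^{\,i}\le2^{2-i}k .
$$

Markov's inequality gives $\Pr(|U_i(x)|>m)\le2^{2-i}$. Hence the splitting stops almost surely, and

$$
\sum_{i\ge0}\Pr(|U_i(x)|>m)\le4 .
$$

If the block of $x$ is split in round $i+1$, then it equals $U_i(x)$ and has more than $m$ cells. The labelling of that round is independent of this event. An edge $xy$ is therefore cut with probability at most $4(1-J_{xy})$. By (9),

$$
\mathbb E\operatorname{tr}(GD)\le8\sum_{e=xy}w_eR_{xy}=8\operatorname{tr}(GA)\le8n .
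$$

Fix an outcome with $\operatorname{tr}(GD)\le8n$. Since $M\preceq A+2D$, we have $\operatorname{tr}(GM)\le17n$. Also $\operatorname{tr}(GS)=n/k$ by (5). Consequently

$$
\begin{aligned}
\mathcal N(\theta)&=n-\operatorname{tr}\big[A(A+\theta M)^{-1}\big]
\le n-\operatorname{tr}\big[A(A+S+\theta M)^{-1}\big]\\
&=\operatorname{tr}\big[(S+\theta M)(A+S+\theta M)^{-1}\big]
\le\operatorname{tr}\big[(S+\theta M)G\big]\le\frac nk+17\theta n .
\end{aligned}
$$

We have proved the following Weyl-type upper bound.

**Theorem 4.1.** *For every connected graph with positive weights and every $5<m<n$, there is a partition into blocks of at most $m$ cells such that*

$$
\mathcal N(\theta)\le n\Big(\frac5m+17\theta\Big)\qquad\text{for all }\theta>0 .
$$

### 4.2. The coarse space

We use the method of interlacing polynomials of Marcus, Spielman and Srivastava [23, 24]. Closely related arguments select principal submatrices [25] and columns [26, Theorem 1.1]. Here the method is applied to the merging of aggregates.

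First we reduce the problem to an eigenvalue bound. Suppose that $\langle\Lambda u,u\rangle\ge\theta\|u\|_A^2$ on the orthogonal complement $W^\perp\subset V$. Given $v$, let $v_c$ be its $M$-orthogonal projection onto $W$, and put $u=A^\dagger M(v-v_c)$. Then $u\in W^\perp$, and

$$
\|v-v_c\|_M^2=\langle\Lambda u,u\rangle=\langle u,v\rangle
\le\theta^{-1/2}\|v-v_c\|_M\|v\|_A .
$$

Thus $\mathcal K(M,W)\le1/\theta$.

Let $1\le j\le n-2$, and let $r\ge j$ be the dimension of $W$ in $V$. The polynomial $q_W$ in (6) has degree $n-1-j$ and leading coefficient $\binom rj$. At the start of the merging, $q_V=\chi^{(j)}/j!$, where $\chi$ is the characteristic polynomial of $\Lambda$. At the end, $r=j$ and $q_W$ is the characteristic polynomial of the compression of $\Lambda$ to $W^\perp$. It remains to show that the smallest root need never decrease, and to bound it at the start.

Suppose $r>j$. For each edge $e=xy$ between two aggregates, let $g_e\in W$ represent the functional $v\mapsto\sqrt{w_e}(v_x-v_y)$ on $W$. In orthonormal coordinates of $V$, formula (1) says that $\sum_eg_eg_e^T=\Pi_W$. Put $u_e=g_e/\|g_e\|$ and $\alpha_e=\|g_e\|^2/r$, so that $\sum_e\alpha_e=1$.

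Merging across $e$ gives a space $W_e$ with $\Pi_{W_e}=\Pi_W-u_eu_e^T$. With $X=tI-\Lambda+z\Pi_W$,

$$
Q_{W_e}=Q_W\,(1-z\zeta_e),\qquad \zeta_e=u_e^TX^{-1}u_e. \tag{10}
$$

Averaging gives $\sum_e\alpha_eQ_{W_e}=Q_W-(z/r)\,\partial_zQ_W$, and therefore

$$
\sum_e\alpha_eq_{W_e}=(1-j/r)\,q_W. \tag{11}
$$

Now let $\operatorname{Im}t>0$ and $\operatorname{Im}z>0$. The imaginary part of $X$ is positive definite, so $X$ is invertible. For $y=X^{-1}u_e$ we have $\bar\zeta_e=y^*Xy$, whence

$$
-\operatorname{Im}\zeta_e=\operatorname{Im}t\,\|y\|^2+\operatorname{Im}z\,\|\Pi_Wy\|^2>\operatorname{Im}z\,|\zeta_e|^2 .
$$

This inequality defines an open disk that does not contain $1/z$. By (10), no convex combination of the $Q_{W_e}$ vanishes at $(t,z)$. That is, every such combination is real stable.

Differentiating in $z$ and setting $z=0$ preserve real stability or give zero [27, Lemma 2.4]. So every convex combination of the $q_{W_e}$ is real-rooted. Polynomials of equal degree with positive leading coefficients and this property have a common interlacing. For any given convex combination, one of them then has its smallest root at least as large as that of the combination [23, 24]. By (11), the merging rule never decreases the smallest root.

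To bound the smallest root of $\chi^{(j)}$, let $p$ have real roots $y_i$ and degree at least two. Suppose that $t<\min y_i$ and $\sum_i(y_i-t)^{-1}\le\gamma$. Then $t'=t+1/\gamma$ is still below all $y_i$, and hence below all roots of $p'$. The numbers $b_i=[\gamma(y_i-t')]^{-1}$ satisfy $\sum_ib_i/(1+b_i)\le1$. By Cauchy–Schwarz, $(\sum b_i)^2\le\sum b_i(1+b_i)$, so

$$
-\frac{p''(t')}{p'(t')}=\gamma\,\frac{(\sum b_i)^2-\sum b_i^2}{\sum b_i}\le\gamma .
$$

Thus $(p',t')$ satisfies the same hypothesis as $(p,t)$. Apply this $j$ times, starting from $p=\chi$, $t=-\theta$ and $\gamma=(\mathcal N(\theta)-1)/\theta$. The smallest root of $\chi^{(j)}$ exceeds $-\theta+j/\gamma$, which is at least $\theta$ when $j\ge2(\mathcal N(\theta)-1)$.

The argument used no property of $M$ other than positive definiteness.

**Theorem 4.2.** *Let $M$ be symmetric positive definite and $\theta>0$. For every integer $n_c$ with $2\mathcal N(\theta)-1\le n_c<n$, there is a partition into $n_c$ connected aggregates whose piecewise constants satisfy $\mathcal K(M,W)\le1/\theta$.*

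Take the blocks of Theorem 4.1 and $\theta=(L-10)/(34m)$. Then $2\mathcal N(\theta)\le Ln/m$, so Theorem 4.2 applies with $n_c=\lfloor Ln/m\rfloor$. Together with (4), this gives the main result.

**Theorem 4.3.** *Let $10<L<m<n$. For every connected graph with positive weights, there are blocks of at most $m$ cells and at most $Ln/m$ connected aggregates such that*

$$
\operatorname{cond}(BA)\le\mathcal K(M,W)\le\frac{34\,m}{L-10}.
$$

### 4.3. The multigrid cycle

Suppose that $\frac12A_{l+1}^\dagger\preceq Y_{l+1}\preceq A_{l+1}^\dagger$ on vectors of zero sum. This holds on the coarsest level. By (7), $Y_{l+1}$ lies between $\frac14A_c^\dagger$ and $A_c^\dagger$, where $A_c=P_l^TA_lP_l$. The map $P_l^T(I-A_lM_l^{-1})$ preserves zero sums. Comparing $B_l$ with (3) and using (4), we obtain $\operatorname{spec}(B_lA_l)\subset[a_l,1]$.

Since $T_\nu(1+\epsilon)\ge1+\nu^2\epsilon$ for $\epsilon\ge0$, the denominator of $\pi_l$ is at least four. Hence $0\le\pi_l\le\frac12$ on $[a_l,1]$. As $Y_lA_l=I-\pi_l(B_lA_l)$, the hypothesis holds on level $l$. By induction,

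$$
\operatorname{cond}(Y_0A)\le2. \tag{12}
$$

Now apply Theorem 4.3 on each level with $L=20$ and $m=160^2$, and stop when at most $m$ vertices remain. The level sizes satisfy $n_{l+1}\le20n_l/m$. We may take $K_l=3.4m$, so $\nu_l\le4\sqrt m$. Level $l$ is visited at most $(4\sqrt m)^{l+1}$ times. A visit costs $O(n_l)$ for $l\ge1$ and $O(\operatorname{nnz}A)$ for $l=0$. Because $4\sqrt m\cdot20/m=\frac12$, the costs are bounded by a geometric series.

**Theorem 4.4.** *For every connected graph with positive weights, there is a hierarchy of nested piecewise constant spaces, with block Jacobi smoothers of absolutely bounded block size, for which $\operatorname{cond}(Y_0A)\le2$ and one application of $Y_0$ costs $O(\operatorname{nnz}A)$. All coarse matrices are Galerkin if the graph is planar. Otherwise they are sparsified as in (7).*

## 5. Worst-case media

We now show that Theorem 4.3 has the right order in three dimensions. All media in this section are isotropic, take two values, and live on a Cartesian grid with $N$ sufficiently large in terms of $m$.

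We use the following observation. If $\|v\|_M^2\ge K\|v\|_A^2$ on a subspace of dimension greater than $\dim W$, then that subspace contains a nonzero vector that is $M$-orthogonal to $W$. Hence $\mathcal K(M,W)\ge K$.

### 5.1. Blocks fixed in advance

A set of $t\le n/2$ grid cells has at least $ct^{1-1/d}$ boundary edges. Any partition into blocks of at most $m$ cells therefore cuts at least $cn/m^{1/d}$ edges. Select a fixed fraction of them whose pairs of cells are disjoint and non-adjacent.

Give these cells permeability $1$, and all others permeability $\epsilon$. The indicators of the pairs are $A$-orthogonal. Each has energy $O(\epsilon)$ by harmonic averaging, while $D_{xx}\ge1$ on its support. This proves the following.

**Lemma 5.1.** *Let $1\le L\le cm^{1-1/d}$ and $0<\epsilon<1$. For every partition into blocks of at most $m$ cells, some medium of contrast $1/\epsilon$ has $\mathcal K(M,W)\ge c/\epsilon$ for all $W$ with $\dim W\le Ln/m$.*

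### 5.2. Blocks adapted to the medium

Fix an integer $2\le s\le m$. Give permeability $1$ to a set of *channel cells*, and $s^{-2}$ to the rest. Suppose that the channel cells induce a subdivision of a multigraph $\Gamma$ of degree at most four, in which each edge of $\Gamma$ becomes a path of length at least $s$. It is enough to find such a subdivision as a subgraph of the grid, because dilation by two makes it induced.

Take any partition into blocks of at most $m$ cells. Call an edge of $\Gamma$ *broken* if its path contains a cut edge, and let $\beta$ be the number of broken edges. For each of them, choose an endpoint $x$ of such a cut edge. Define

$$
\phi_x(y)=\big(1-\operatorname{dist}(x,y)/s\big)_+
$$

on channel cells, with distance measured along the channels, and set $\phi_x=0$ elsewhere.

The support of $\phi_x$ has $O(s)$ cells, and every edge meeting it contributes $O(s^{-2})$ to the energy. Hence $\|\phi_x\|_A^2\le C/s$. Choose greedily $c\beta$ broken edges at mutual distance at least three in $\Gamma$. Their functions have disjoint, non-adjacent supports, and $D_{xx}\ge1$ at each centre. On their span, $\|v\|_M^2\ge cs\|v\|_A^2$. Therefore

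$$
\dim W<c\beta\quad\Longrightarrow\quad\mathcal K(M,W)\ge cs. \tag{13}
$$

After the broken edges are removed, each component of $\Gamma$ lies, with its paths, in one block. It thus has at most $m/s+1\le2m/s$ vertices. We choose $\Gamma$ so that this forces $\beta$ to be large.

**Three dimensions.** Take a cubic bipartite expander, possibly with multiple edges, with $s^2$ vertices on each side. Such graphs exist for every $s$, with every set of $t\le s^2$ vertices having at least $ct$ outgoing edges [28]. Following the idea of Kolmogorov and Barzdin [29], we embed it in a box of side $O(s)$.

Place $3s^2$ ports at the points $(2i,2j)$, $1\le i\le3s$, $1\le j\le s$, of the bottom plane. Join each consecutive triple in a row within that plane, so that its middle port represents one vertex. Do the same on the top plane. The edges of the expander define a permutation from bottom ports to top ports. By König's edge-colouring theorem, it factors into three permutations acting within rows, columns and rows. We realize each factor in its own slab.

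Consider a permutation $\pi$ of a row $y=2j$ with $a$ ports. Wire $i$ takes the following route.

1. It rises from $(2i,2j,0)$ to height $i$ and steps to $y=2j+1$.
2. It runs to $x=2\pi(i)+1$ and steps back to $y=2j$.
3. It rises to height $a+1$, steps to $x=2\pi(i)$, and rises once more.

The horizontal runs have distinct heights. Each odd vertical line is used by one wire, and each even one is used at separate heights for entry and exit. So the wires are disjoint, and each has total length at least $s$. Column permutations are treated in the same way.

Fill the grid with $cn/s^3$ separated copies of this box. If $s^3\ge2m$, each remaining component contains at most half of the vertices of its copy. Expansion then gives $\beta\ge cn/s$. For a small absolute $c_1$, the choice $s=\lfloor c_1m/L\rfloor$ makes (13) applicable to every $W$ with $\dim W\le Ln/m$. The conditions on $s$ hold when $1\le L\le cm^{2/3}$.

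**Two dimensions.** Let $\Gamma$ be a square lattice of spacing $C\sqrt s$. Lengthen each edge to at least $s$ by a serpentine in a small square around its midpoint. There are at least $cn/s$ vertices, and a component with $t\le2m/s$ vertices has at least $c\sqrt t$ outgoing edges. Hence $\beta\ge cn/\sqrt{sm}$, and we take $s=\lfloor c_1m/L^2\rfloor$.

With (4), these constructions give the lower bounds.

**Theorem 5.2.** *Let $1\le L\le cm^{1-1/d}$, and let $N$ be sufficiently large. There is an isotropic two-valued medium of contrast at most $m^2$ such that every partition into blocks of at most $m$ cells and every coarse space with $2\le\dim W\le Ln/m$ satisfy*

$$
\operatorname{cond}(BA)\ge c\,\frac mL\quad(d=3),\qquad
\operatorname{cond}(BA)\ge c\,\frac m{L^2}\quad(d=2).
$$

## 6. Application on Cartesian grids

The construction in Section 3 is global, and we make no claim about its cost. On Cartesian grids, spanning trees give local constructions at the price of logarithmic factors in the two-grid bound.

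The *resistance* of a path is the sum of $1/w_e$ along it. Let $T$ be a spanning forest. If the ends of $e$ lie in one tree, let $T_e$ be the tree path between them. The *stretch* $\operatorname{st}(e)$ is $w_e$ times the resistance of $T_e$.

We use a theorem of Abraham and Neiman [30]. A connected weighted graph with $q$ vertices and $p$ edges has a spanning tree of total stretch $O(p\log q\log\log q)$, and such a tree can be computed deterministically within the same bound on operations.

### 6.1. Local spectral problems

The local problems in [1] use the weight $\operatorname{tr}\mathbb K$, suitably normalized. No partition gives a contrast-free eigenvalue count for that weight, since each isolated highly permeable cell produces an eigenvalue that vanishes as the contrast grows. We use instead

$$
A^{\rm N}\phi=\lambda M\phi. \tag{14}
$$

This problem decouples over the blocks. For $\lambda<1$ it reads $A^{\rm N}\phi=\frac{2\lambda}{1-\lambda}D\phi$, so the right-hand matrix is still diagonal. Similar interface problems appear in [5]. Let $W_\theta$ be spanned by the eigenvectors with $\lambda\le\theta$, where $\theta\le\frac12$. Since $A^{\rm N}\preceq A$, we have $\mathcal K(M,W_\theta)\le1/\theta$.

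We bound $\dim W_\theta$ by a trace argument in the spirit of Spielman and Woo [31]. Let $F$ be a set of cut edges that includes all cut edges of $T$ and all cut edges between different trees. Let $Z$ be the set of endpoints of $F$, and let $r_x$ be the least resistance of a path of uncut edges from $x$ to $Z$. For a cut edge $e=xy\notin F$, the path $T_e$ contains an edge of $F$. Its initial and final uncut portions show that $w_e(r_x+r_y)\le\operatorname{st}(e)$.

On $W_\theta$ we have $v^TA^{\rm N}v\le4\theta\,v^TDv$, so $D$ is positive definite there. Take a $D$-orthonormal basis $(\phi_i)$ of the subspace of $W_\theta$ that vanishes on $Z$. By Cauchy–Schwarz along a path, every unit combination $v$ of the $\phi_i$ has $v_x^2\le4\theta r_x$. Thus $\sum_i\phi_i(x)^2\le4\theta r_x$. Multiplying by $D_{xx}$ and summing over the cells with $D_{xx}>0$ gives the following estimate.

**Lemma 6.1.** *For every partition, every spanning forest, every such $F$, and $0<\theta\le\frac12$,*

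$$
\dim W_\theta\le2|F|+4\theta\sum_{e\ {\rm cut},\ e\notin F}\operatorname{st}(e).
$$

Assume $N\ge m\ge16$, and put $\sigma=\log m\log\log m$. Divide the grid into boxes of side $m$, truncated at the boundary, and take a low-stretch tree in each. There are $O(n/m)$ edges between boxes, and the total stretch is $O(\sigma n)$.

The trees have bounded degree, so removing $O(n/m)$ of their edges leaves pieces of at most $m$ cells. With these pieces as blocks, Lemma 6.1 gives

$$
\dim W_\theta\le Cn\Big(\frac1m+\theta\sigma\Big). \tag{15}
$$

In two dimensions, planarity improves this bound. Fix $r,s\ge1$ with $9rs=m$.

First we thin the graph. In each box, the non-tree edges form a spanning tree of the planar dual, which we root at the outer face. Work upward in this dual tree. *Keep* an edge as soon as its stretch, together with that of the unkept edges still attached below it, reaches $\sigma s$. Also keep the non-tree edges on the outer face and the edges between boxes. In total $O(n/s)$ edges are kept.

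The kept edges and $T$ form a connected plane graph $\Gamma$. A bounded grid face has at most three children in the dual tree. Hence the omitted edges inside any face of $\Gamma$ have total stretch below $3\sigma s$.

Next we cut $T$ into pieces with few neighbours in $\Gamma$. Give each cell the weight $1/s$ plus the number of kept edges at it. Working upward in $T$, detach a subtree when its weight reaches two, and add one to the weight of its parent. Each detachment removes weight at least two and adds one, so there are $O(n/s)$ pieces. Since degrees are at most four, each piece has weight at most nine. It therefore has at most $9s$ cells and at most ten outgoing edges of $\Gamma$.

Contracting the pieces gives a planar graph of bounded degree. By the theorem of Lipton and Tarjan [32], such a graph on $q$ vertices splits into components of at most $r$ vertices after $O(q/\sqrt r)$ edges are removed. Take these components as blocks. They have at most $m$ cells, and the set $F$ of cut edges of $\Gamma$ has size $O(n\sqrt r/m)$.

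An omitted edge can be cut only if the boundary of its face contains an edge of $F$, because that boundary is connected. The cut omitted edges thus have total stretch at most $6\sigma s|F|$. Lemma 6.1 gives

$$
\dim W_\theta\le Cn\Big(\frac{\sqrt r}m+\frac{\theta\sigma}{\sqrt r}\Big). \tag{16}
$$

We take $\theta=cL/(\sigma m)$ in (15). In (16) we take $\sqrt r=cL$ and $\theta=r/(\sigma m)$. Finally, cubic blocks of side $\lfloor m^{1/d}\rfloor$ cut at most $2dn/m^{1/d}$ edges. For them we put all cut edges in $F$ and take $\theta=\frac12$.

**Theorem 6.2.** *Let $N\ge m\ge16$. For every permeability field there are blocks of at most $m$ cells and a threshold $\theta$ such that the local problems (14) give $\dim W_\theta\le Ln/m$ and*

$$
\operatorname{cond}(BA)\le
\begin{cases}
C\sigma\,m/L, & C\le L\le m,\\
C\sigma\,m/L^2, & d=2,\ \ C\le L\le\sqrt m,\\
2, & L\ge4d\,m^{1-1/d}.
\end{cases}
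$$

Together with Theorem 4.3 and Section 5, this establishes the table in the introduction. It also shows an abrupt transition in three dimensions. The best worst-case condition number falls from order $m^{1/3}$ to at most two while $L$ increases only from $cm^{2/3}$ to $12m^{2/3}$.

### 6.2. The set-up cost

The following construction uses a tree decomposition similar to that of Spielman and Teng [33]. Consider a connected graph with a spanning forest $T$. Let $p_\times$ be the number of edges between trees, and let $\Sigma$ be the total stretch of the other edges. The *load* of a vertex is the sum of the stretches at it.

Fix $\tau\ge1$ and root each tree. Working upward, mark a vertex when its load, together with that of the unmarked part attached below it, reaches $\tau$. Also mark the roots and the endpoints of edges between trees. Then close the set of marks under lowest common ancestors, which at most doubles it. There are at most $p_\times+1$ trees, so the number of marks is at most

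$$
2+6p_\times+4\Sigma/\tau. \tag{17}
$$

Each component $U$ of the unmarked forest has load below $\tau$. Tree edges have stretch one, so $|U|<\tau$. Moreover $U$ is adjacent in $T$ to one or two marks.

- If there is one mark, assign all of $U$ to it.
- If there are two, let $R$ be the resistance of the path between them. Remove one edge $f$ of that path, and assign each vertex of $U$ to the mark on its side.

Write $z(x)$ for the mark assigned to $x$. The aggregates are the marks together with their assigned vertices, and they are connected. The blocks are the individual marks and the one or two parts of each $U$.

If $e$ is a cut edge at $x\in U$, then $T_e$ leaves the block of $x$ through $z(x)$ or through $f$. Let $r_x$ be the tree resistance from $x$ to $z(x)$. Then

$$
w_er_x\le\operatorname{st}(e)+w_eR\,\mathbf 1[f\in T_e],
$$

where the last term is absent if there is only one mark. If $f$ is drawn with probability $1/(w_fR)$, that term has mean at most $\operatorname{st}(e)$. Choosing the $f$ that minimizes the sum of these terms over all edges at $U$ gives $\sum_{x\in U}D_{xx}r_x\le2\tau$.

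By Cauchy–Schwarz, $\sum_{x\in U}D_{xx}(v_x-v_{z(x)})^2$ is at most $2\tau$ times the energy of $v$ on the tree edges meeting $U$. These edge sets are disjoint for different $U$. Taking $v_c(x)=v_{z(x)}$, which is constant on each block, we obtain

$$
\mathcal K(M,W)\le1+4\tau. \tag{18}
$$

We apply this on every level. Set

$$
b=20C_0,\qquad k_l=b^{l+1},\qquad p_l=\frac{dn}{k_0\cdots k_{l-1}},\qquad H_l=b\,k_0\cdots k_l .
$$

We show by induction that level $l$ has at most $p_l$ edges. Use nested boxes of side $H_l$, and take a low-stretch tree in each connected component within a box. Each vertex of level $l$ lies in one box, and distinct edges arise from distinct fine interfaces. Hence

$$
p_\times\le dn/H_l=p_{l+1}/b,\qquad \Sigma\le\sigma_lp_l,\qquad \sigma_l=C\log^2H_l=O\big((l+1)^4\big).
$$

With $\tau_l=b\sigma_lk_l$, estimate (17) gives at most $2+10p_{l+1}/b$ aggregates. The next level has at most $C_0$ times that many edges, which is at most $p_{l+1}$ if $p_{l+1}\ge4C_0$. If this condition fails, or if only one vertex remains, level $l$ has $O(k_l)$ vertices and is solved directly.

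Apart from sparsification, setting up level $l$ costs $O(p_l\tau_l^2)$. This covers the trees, the choice of each $f$, and dense factorization of the blocks. A visit to the level costs $O(p_l\tau_l)$. By (18) we may take $\nu_l=O(\sqrt{\tau_l})$, so a cycle costs at most

$$
C\sum_l\nu_0\cdots\nu_l\,\tau_lp_l\le Cn\sum_{l\ge0}b^{-l^2/4+O(l\log(l+2))}=O(n).
$$

Likewise $\sum_lp_l\tau_l^2=O(n)$. Combining these bounds with (12) gives the last result.

**Theorem 6.3.** *For every permeability field on a Cartesian grid, this construction gives a nested piecewise constant hierarchy with $\operatorname{cond}(Y_0A)\le2$ and cycle cost $O(n)$. For $d=2$, all coarse matrices are Galerkin, and the set-up is deterministic and costs $O(n)$. For $d=3$, the set-up costs $O(n)$ plus the sparsification of graphs with $O(n)$ edges in total.*

The sparsification can be done in deterministic polynomial time [21] or in randomized nearly linear time [34].

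## 7. Conclusion

We have determined how block size and coarse dimension limit the robustness of non-overlapping two-grid methods for two-point flux systems. With fewer than $cm^{1-1/d}$ coarse functions per $m$ cells, the blocks must depend on the medium. When they do, and $L$ exceeds an absolute constant, the best worst-case condition number in this range has order $m/L$ in three dimensions. In two dimensions it has order $m/L^2$ up to logarithmic factors. The linear dependence on the coarsening factor gives a multigrid cycle of linear cost for every permeability field.

The constants in the multigrid theorems are large, and we have not tested the constructions numerically. It remains open whether the logarithmic factors in Theorem 6.2 can be removed, and whether the blocks and aggregates of Theorem 4.3 can be found in linear time.
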